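\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\operatorname{Pr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Calibrating Multi-Level Reliability Guarantees:\\ Failure of Learned Multipliers and the Exact Minimax Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal policy with utility certificates at $K$ outage levels is described by one Lagrange multiplier per level. This paper asks how much of that solution survives when the distribution is replaced by $n$ samples. For one level, fitting the multiplier to the sample meets the outage target up to $O(n^{-1/2})$. For two levels, we construct a fixed instance on which the fitted multipliers converge, yet, for every $n$, a certificate with outage target $0.2$ fails on almost every new input. We then determine the minimax utility loss of distribution-free calibration exactly, for every sample size, set of levels, and choice of weights. It is a normalized Bernstein approximation error, and it is attained by a procedure that selects actions for the calibration and test inputs jointly. For $K$ equally weighted levels spread evenly over $[\alpha,2\alpha)$, the loss has order $1/(K\sqrt{n\alpha})+1/(n\alpha)$, so a finer hierarchy is cheaper to calibrate.
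\end{abstract}

%=============================================
\section{Introduction}
%=============================================

A wireless link may promise a high rate with $80\%$ reliability and a lower rate with $98\%$ reliability, and one power allocation must support both promises. Farzaneh and Simeone \cite{fs} formalize this requirement through a policy $a(X)$ with ordered utility certificates $\nu_1(X)\geq\cdots\geq\nu_K(X)$. Extending the single-level theory of Kiyani et al.\ \cite{kiyani}, they show that $K$ multipliers decouple the design across inputs. Their solution needs the distribution of the observation $X$ and the state $Y$, and they leave distribution-free calibration of the hierarchy open. The difficulty lies in the shared action: changing one multiplier changes the action, and with it the outage probability at every other level.

We prove two results on how far this solution can be carried to finite samples. The first is a counterexample. From two levels on, the decoupled rule with multipliers fitted to a sample can be inconsistent, even if the law of $Y$ given $X$ is known. The second is a lower bound on the utility lost by any distribution-free procedure, together with a procedure that meets the bound with equality for all $n$ and $K$. The bound is already forced by instances with one action. Thus the shared action defeats the fitted multipliers, but adds nothing to the minimax loss.

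The calibration methods of \cite{kiyani,zhu} guarantee finite-sample coverage at one outage level. When efficiency means expected set size, conformal prediction \cite{vovk} is known to be optimal by Neyman--Pearson arguments \cite{hoff,koning,tbr}, and its expected size has a binomial integral formula \cite{dhillon}. Our lower bound uses the same conditioning on the unordered sample as those optimality results. They do not treat an action shared by several levels, and we know of no earlier exact minimax value for the present problem. Our procedure combines Myerson's ironed virtual values \cite{myerson}, threshold scores as in \cite{gupta,zhu}, and the inclusion of the new input in an empirical program, as in full conformal prediction and online packing \cite{kesselheim}. Learned dual prices have guarantees for linear programs with finitely many options per input \cite{awy}, whereas here the certificates range over a continuum. The counterexample is related to overfitting in high-dimensional stochastic convex optimization \cite{ssss} and to the failure of uniform laws for subdifferentials \cite{tian}. Here the failure has to occur in dimension two and at the empirical minimizer itself.

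Section~\ref{sec:form} defines the calibration problem. Section~\ref{sec:plug} gives the counterexample, and Section~\ref{sec:minimax} gives the minimax loss and its dependence on the levels. Section~\ref{sec:num} evaluates the loss for two hierarchies. The proofs are in the appendices.

%=============================================
\section{Problem Formulation}
\label{sec:form}
%=============================================

Fix outage levels $1>\alpha_1\geq\cdots\geq\alpha_K>0$ and weights $w_k\geq0$ that sum to one. An \emph{instance} consists of standard Borel spaces $\X$ and $\Y$, a finite action set $\A$, a measurable utility $u:\A\times\Y\to[0,1]$, and a model $M(\cdot\mid x)$ for the law of $Y$ given $X=x$. For utilities in $[0,u_{\max}]$, all losses below are multiplied by $u_{\max}$. Given an input law $P_X$, let $(X,Y)\sim P_X\times M$. The multi-level risk-averse decision policy optimization (RA-DPO) problem of \cite{fs} has value
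\begin{equation}
\label{eq:opt}
\OPT(\boldsymbol\alpha)=\sup\Bigl\{\sum_{k=1}^K w_k\E[\nu_k(X)]:\ \Prb[u(a(X),Y)<\nu_k(X)]\leq\alpha_k\text{ for all }k\Bigr\},
\end{equation}
where the supremum is over policies $a(\cdot)$ and certificates $1\geq\nu_1(\cdot)\geq\cdots\geq\nu_K(\cdot)\geq0$.

In calibration, the agent does not know $P_X$ and cannot trust $M$. Its certificates must hold whether or not the model is correct, and they should be nearly optimal when it is. Throughout, $N=n+1$.

\begin{definition}[Minimax calibration loss]
A procedure maps $(X_1,Y_1),\ldots,(X_n,Y_n)$, a test input $X_N$, and an independent random seed to an action $\hat a$ and certificates $1\geq\hat\nu_1\geq\cdots\geq\hat\nu_K\geq0$. It is \emph{valid} if
\begin{equation}
\label{eq:valid}
\Prb[u(\hat a,Y_N)<\hat\nu_k]\leq\alpha_k,\qquad k=1,\ldots,K,
\end{equation}
whenever the $N$ pairs $(X_i,Y_i)$ are exchangeable. Its \emph{loss} is
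\[
L(P_X)=\OPT(\boldsymbol\alpha)-\sum_k w_k\E[\hat\nu_k],
\]
evaluated for i.i.d.\ pairs with law $P_X\times M$. The minimax calibration loss is
\[
R_n=\sup_{\text{instances}}\ \inf_{\text{valid procedures}}\ \sup_{P_X}L(P_X).
\]
\end{definition}

By \eqref{eq:valid}, the sets $\{y:u(\hat a,y)\geq\hat\nu_k\}$ are nested prediction sets with the usual conformal guarantee. The levels and weights will enter only through the convex function
\[
\Psi(g)=\sum_{k=1}^K w_k(g-\alpha_k)_+,\qquad g\in[0,1].
\]
To describe an action, let $F_{x,a}(v)=M(\{y:u(a,y)<v\}\mid x)$, and charge a price $\lambda\geq0$ for outage:
\[
\varphi_{x,a}(\lambda)=\max_{v\in[0,1]}\{v-\lambda F_{x,a}(v)\}.
\]
Let $v_{x,a}(\lambda)$ be the smallest maximizer. Define the \emph{outage curve} and the \emph{score} by
\[
G_{x,a}(\lambda)=F_{x,a}(v_{x,a}(\lambda)),\qquad
S_{x,a}(y)=\inf\{\lambda\geq0:u(a,y)\geq v_{x,a}(\lambda)\}\in[0,\infty].
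\]
Integrals without limits are taken over prices in $[0,\infty)$.

\begin{lemma}
\label{lem:curve}
The following statements hold, with the subscripts $x,a$ omitted in (i)--(iii).
\begin{enumerate}
\item[(i)] The functions $v$ and $G$ are nonincreasing and right-continuous, $\varphi(\lambda)=1-\int_0^\lambda G$, and $\int G\leq1$.
\item[(ii)] For finite $\lambda$, $S(y)\leq\lambda$ if and only if $u(a,y)\geq v(\lambda)$. Under the model, $\Prb[S>\lambda]=G(\lambda)$ and $1-v(\lambda)=\E[S\one\{S\leq\lambda\}]$.
\item[(iii)] Every nonincreasing right-continuous $G:[0,\infty)\to[0,1]$ with $\int G\leq1$ is an outage curve. It belongs to the utility $1-e(S)$, where $S$ has survival function $G$ and $e(\lambda)=\E[S\one\{S\leq\lambda\}]$.
\item[(iv)] Let $(X,Y)\sim P_X\times M$. Suppose that $\hat a,\hat\nu_1,\ldots,\hat\nu_K$ depend on $X$ and on randomness independent of $(X,Y)$, and that they meet the $K$ outage constraints. With $\bar G=\E[G_{X,\hat a}]$,
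\begin{equation}
\label{eq:weak}
\sum_k w_k\E[\hat\nu_k]\leq1-\int\Psi(\bar G).
\end{equation}
If $\bar G(\lambda_k)=\alpha_k$ for all $k$, the certificates $v_{X,\hat a}(\lambda_k)$ meet the constraints and give equality.
\end{enumerate}
\end{lemma}

%=============================================
\section{Learned Multipliers}
\label{sec:plug}
%=============================================

Write the multipliers of \cite{fs} as $\beta_k=w_k\lambda_k$ and the local reliabilities as $t_k=1-F_{x,a}(\nu_k)$. When $P_X$ is replaced by the empirical law of $X_1,\ldots,X_n$, their dual function becomes
\begin{equation}
\label{eq:dual}
d_n(\boldsymbol\lambda)=\frac1n\sum_{i=1}^n\ \max_{a,\ \nu_1\geq\cdots\geq\nu_K}\sum_k w_k\bigl(\nu_k-\lambda_kF_{X_i,a}(\nu_k)\bigr)+\sum_k w_k\lambda_k\alpha_k .
\end{equation}
The \emph{plug-in rule} takes a minimizer $\hat{\boldsymbol\lambda}\geq0$ of \eqref{eq:dual} and solves the inner maximization at $X_N$ with these prices. It is the sample version of the decoupled rule in \cite[Theorem~1]{fs}. We examine it in the favorable case of a correct model.

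\begin{theorem}
\label{thm:plug}
Let the data be i.i.d.\ with law $P_X\times M$.
\begin{enumerate}
\item[(a)] Let $K=1$, and resolve ties toward the smallest conditional outage probability. For every instance and every $P_X$, the plug-in rule has outage probability at most $\alpha_1+\sqrt{\pi/(2n)}$.
\item[(b)] Let $K=2$, $\boldsymbol\alpha=(0.2,0.02)$, and $w_1=w_2=1/2$. There are an instance with two actions and a non-atomic $P_X$ such that the following holds for every $n\geq1$ and every way of resolving ties. With probability at least $1-2\exp(-50n^{1/3})$ over the sample, the plug-in rule satisfies
\[
\Prb[u(\hat a,Y_N)<\hat\nu_1\mid X_1,\ldots,X_n]=1.
\]
Moreover, any procedure that keeps the plug-in action and supplies certificates satisfying \eqref{eq:valid} has loss greater than $1/6$.
\end{enumerate}
\end{theorem}

The instance in (b) meets the regularity conditions of \cite{fs}. Its two actions are tied at the population prices, and the first fitted price keeps them tied on the sample. The second fitted price equals the sample mean of the inputs, which are chosen so that this one number identifies the sample. At that price, every input outside the sample strictly prefers the same action, although an optimal policy uses it on only one ninth of the inputs. The last claim of the theorem shows that recalibrating the certificates cannot repair this choice. The proof is in Appendix~\ref{app:plug}.

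%=============================================
\section{Minimax Calibration}
\label{sec:minimax}
%=============================================

We now turn to the best possible procedure. Let
\[
B_N\Psi(g)=\sum_{h=0}^N\binom Nh g^h(1-g)^{N-h}\,\Psi(h/N)
\]
be the Bernstein polynomial of $\Psi$.

\begin{theorem}
\label{thm:main}
For every $n\geq1$, every $K$, and all levels and weights,
\begin{equation}
\label{eq:main}
R_n=\sup_{0<g\leq1}\frac{B_N\Psi(g)-\Psi(g)}{g}.
\end{equation}
The lower bound needs only one action, two states, and a known $P_X$. The procedure below is valid and has loss at most \eqref{eq:main} for every instance and every $P_X$.
\end{theorem}

\emph{Action step.} For an assignment $\mathbf a\in\A^N$, let $\tilde S_1,\ldots,\tilde S_N$ be independent with survival functions $G_{X_i,a_i}$, and let $\tilde H(s)=\#\{i:\tilde S_i>s\}$. With $\kappa=\sum_k w_k(1-N\alpha_k)_+$ and the inputs held fixed, define
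\begin{equation}
\label{eq:cost}
C(\mathbf a)=\E\int\Psi\bigl(\tilde H(s)/N\bigr)\,ds+\kappa\Bigl(1-\frac1N\sum_{i=1}^N\int G_{X_i,a_i}\Bigr).
\end{equation}
Draw $\mathbf a$ uniformly from the minimizers of $C$, and play $\hat a=a_N$. This step uses no labels.

\emph{Certificate step.} Compute $S_i=S_{X_i,a_i}(Y_i)$ for $i\leq n$. Draw $\xi,\eta_1,\ldots,\eta_N$ independently and uniformly from $[0,1)$. Write $v=v_{X_N,a_N}$, with the conventions $v(0-)=1$ and $v(\infty)=0$. For $1\leq j\leq n$, let $(T,\eta)$ be the $j$th largest of $(S_1,\eta_1),\ldots,(S_n,\eta_n)$ in lexicographic order, and set
\begin{equation}
\label{eq:cert}
\nu^{(j)}=\begin{cases}v(T-),&\eta_N>\eta,\\ v(T),&\text{otherwise}.\end{cases}
\end{equation}
Also set $\nu^{(0)}=0$ and $\nu^{(N)}=1$. Output $\hat\nu_k=\nu^{(J_k)}$, where $J_k=\lfloor N\alpha_k+\xi\rfloor$.

The search over $\A^N$ can be avoided at the cost of a factor of two. After relabeling the $N$ inputs at random, choose action distributions $\pi_1,\ldots,\pi_N$ that minimize the convex function
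\begin{equation}
\label{eq:convex}
\int\Psi(\hat G),\qquad \hat G=\frac1N\sum_{i=1}^N\sum_{a\in\A}\pi_i(a)G_{X_i,a},
\end{equation}
and draw $a_i\sim\pi_i$ independently. For finite $\Y$, this is a linear program of polynomial size. The resulting procedure is valid and has loss at most $2R_n$. Both claims are proved with Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

The size of \eqref{eq:main} depends on how much weight sits on levels that $n$ samples cannot distinguish. To state this, put
\[
z_k=\sqrt{N\alpha_k},\qquad
\Gamma_n=\max_k\ \frac1{z_k}\sum_{j:\ z_k\leq z_j\leq z_k+1}w_j .
\]
Let $R_n^{\mathrm{iid}}$ be the minimax loss when \eqref{eq:valid} is required only for i.i.d.\ data.

\begin{proposition}
\label{prop:rate}
\begin{enumerate}
\item[(a)] If $1/N\leq\alpha_K\leq\alpha_1\leq1/2$, then $\Gamma_n/750\leq R_n\leq14\,\Gamma_n$.
\item[(b)] Under the same condition, $c\,\alpha_KR_n\leq R_n^{\mathrm{iid}}\leq R_n$ for a universal constant $c>0$.
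\item[(c)] For fixed weights and fixed distinct levels,
\[
\lim_{n\to\infty}\sqrt n\,R_n=\max_k\ w_k\sqrt{\frac{1-\alpha_k}{2\pi\alpha_k}} .
\]
\end{enumerate}
\end{proposition}

By (c), a fixed hierarchy pays asymptotically for just one of its levels. For a hierarchy that grows with $n$, take $w_k=1/K$ and $\alpha_k=\alpha(2-k/K)$ with $1/N\leq\alpha\leq1/4$. The fullest window in $\Gamma_n$ holds on the order of $1+K/\sqrt{N\alpha}$ levels, so (a) gives, with universal constants,
\[
R_n\asymp\frac1{K\sqrt{n\alpha}}+\frac1{n\alpha}.
\]
No other placement of levels and weights in this range beats the second term. Indeed, at most $z_1$ unit intervals cover $[1,z_1]$, so $\Gamma_n\geq1/(N\alpha_1)$. By (b), the same rates hold under i.i.d.\ validity when the levels stay away from zero.

%=============================================
\section{Numerical Example}
\label{sec:num}
%=============================================

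Consider first the outage levels $0.15$, $0.10$, $0.05$, $0.03$, and $0.01$, which appear in the wireless example of \cite{fs}. Taken one at a time, they have limits $\sqrt nR_n$ of about $0.95$, $1.20$, $1.74$, $2.27$, and $3.97$, with average $2.02$. The equally weighted five-level hierarchy has limit $3.97/5\approx0.79$, although it must also learn a shared action. The reason is the constraint $\int\bar G\leq1$ from Lemma~\ref{lem:curve}: a level is hard to calibrate when $\bar G$ stays near it over a long range of prices, and all levels draw on this one budget.

For an exact finite-sample value, take $w_k=1/K$ and $\alpha_k=(K-k+\frac12)/K$, with $K$ a multiple of $N$. Then $\Psi(g)=(g^2-\delta(g)^2)/2$, where $\delta(g)$ is the distance from $g$ to the nearest multiple of $1/K$. The ratio in \eqref{eq:main} equals $(1-g)/(2N)+\delta(g)^2/(2g)$, which is largest at $g=1/(2K)$. Hence
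\[
R_n=\frac1{2N}+\frac{n}{4KN}.
\]
For $K=N=1000$, this is about $7.5\times10^{-4}$. With the same sample size, the single level $1/2$ costs more than $1.2\times10^{-2}$.

%=============================================
\section{Conclusion}
%=============================================

The multiplier description of multi-level risk-averse policies can fail under estimation as soon as there are two levels. Selecting the test action jointly with actions for the calibration inputs removes this failure and attains the exact minimax loss \eqref{eq:main}. The counterexample is deliberately irregular: it excludes a general guarantee for the plug-in rule, but does not predict its behavior on smooth instances. Our guarantees are marginal over the calibration sample, and the loss is measured under a correct model. Under i.i.d.\ validity alone, we have determined the minimax loss only up to a factor of order $1/\alpha_K$, and its exact value remains open.

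\appendix
%=============================================
\section{Proof of Lemma \ref{lem:curve}}
%=============================================

(i) The function $F$ is nondecreasing and left-continuous, so $v-\lambda F(v)$ is upper semicontinuous and has a smallest maximizer. Let $v,v'$ be maximizers at prices $\lambda<\lambda'$. Their optimality gives
\[
\lambda\bigl(F(v)-F(v')\bigr)\leq v-v'\leq\lambda'\bigl(F(v)-F(v')\bigr).
\]
Hence $F(v)\geq F(v')$ and $v\geq v'$. The function $\varphi$ is convex and $1$-Lipschitz, has subgradient $-G(\lambda)$ at $\lambda$, and satisfies $\varphi(0)=1$ and $\varphi\geq0$. This proves both integral statements. By upper semicontinuity, $v(\lambda+)$ is a maximizer at $\lambda$. It is at most $v(\lambda)$, so it equals $v(\lambda)$. Left-continuity of $F$ then gives right-continuity of $G$.

All these functions are jointly measurable in $(x,\lambda)$, because $\varphi$ is a supremum over rational $v$, its right derivative is $-G$, and $v(\lambda)=\varphi(\lambda)+\lambda G(\lambda)$.

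(ii) The equivalence follows from monotonicity and right-continuity of $v$. It gives $\Prb[S>\lambda]=G(\lambda)$, and therefore
\[
1-v(\lambda)=\int_0^\lambda G-\lambda G(\lambda)=\E[\min(S,\lambda)]-\lambda\Prb[S>\lambda]=\E[S\one\{S\leq\lambda\}].
\]

(iii) Put $U=1-e(S)\in[0,1]$. The certificate $1-e(\lambda)$ fails only if $S>\lambda$, so $\varphi(\lambda)\geq1-\E[\min(S,\lambda)]$. Conversely, fix $v\in[0,1]$. The event $\{U\geq v\}$ equals $\{S\in I\}$ for the possibly empty initial interval $I=\{s:e(s)\leq1-v\}$. Thus $\E[S\one\{U\geq v\}]\leq1-v$, and
\[
v-\lambda\Prb[U<v]\leq1-\E\bigl[S\one\{U\geq v\}+\lambda\one\{U<v\}\bigr]\leq1-\E[\min(S,\lambda)].
\]
So $\varphi(\lambda)=1-\int_0^\lambda G$, which identifies the outage curve by (i).

(iv) For every $\lambda\geq0$, the definition of $\varphi$ and the $k$th constraint give
\[
\E[\hat\nu_k]\leq\E[\varphi_{X,\hat a}(\lambda)]+\lambda\alpha_k=1-\int_0^\lambda(\bar G-\alpha_k).
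\]
Since $\bar G$ decreases to zero, the minimum of the right side is $1-\int(\bar G-\alpha_k)_+$. The weighted sum is \eqref{eq:weak}. If $\bar G(\lambda_k)=\alpha_k$, then $\lambda_k$ attains this minimum, and $v_{X,\hat a}(\lambda_k)$ has outage probability $\alpha_k$ and gives equality. \qed

%=============================================
\section{Proof of Theorem \ref{thm:plug}}
\label{app:plug}
%=============================================

\emph{Part (a).} Let $o_x(\lambda)$ be the smallest conditional outage probability among the maximizers at input $x$ and price $\lambda$. It is minus the right derivative of the convex function $\max_a\varphi_{x,a}$, and hence a survival function in $\lambda$. Optimality of $\hat\lambda$ gives $n^{-1}\sum_io_{X_i}(\hat\lambda)\leq\alpha_1$. Attach to each $X_i$ an auxiliary variable with conditional survival function $o_{X_i}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} for these i.i.d.\ variables, together with Jensen's inequality conditional on the inputs, gives
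\[
\E\sup_\lambda\Bigl|\frac1n\sum_io_{X_i}(\lambda)-\E[o_X(\lambda)]\Bigr|\leq\int_0^\infty2e^{-2nt^2}dt=\sqrt{\frac{\pi}{2n}}.
\]
This proves (a). The rest of this appendix proves (b).

\emph{The instance.} There is a Cantor set of real numbers whose elements are linearly independent over $\mathbb Q$ \cite{mycielski}. Multiplying a small portion of it by a rational number gives such a set $\X\subset[9.4,9.6]$. Let $P_X$ be a non-atomic law on $\X$, with mean $\mu$. For $x\in\X$, define
\[
E_x=\{9,10,\mu\}\cup\bigcup_{m\geq1}\Bigl\{s=\frac{x+x_2+\cdots+x_m}{m}:\ x_2,\ldots,x_m\in\X,\ |s-\mu|\leq m^{-1/3}\Bigr\}.
\]
The set $\{(x,s):s\in E_x\}$ is compact, because its $m$th piece is compact and lies within $m^{-1/3}$ of $\X\times\{\mu\}$. Put $h_x=0$ on $E_x$. On each component $(l,r)$ of $[9,10]\setminus E_x$, put
\[
h_x(s)=10^{-3}(s-l)^2(r-s)^2 .
\]
On each component, $|h_x''|\leq0.002$, and $h_x$ and $h_x'$ vanish at the endpoints. Hence $h_x$ is continuously differentiable, $h_x'$ is $0.002$-Lipschitz and vanishes on $E_x$, and $|h_x'|\leq10^{-3}$. Also $h_x>0$ outside $E_x$. The endpoints $l,r$ are semicontinuous in $(x,s)$, so $h_x(s)$ and $h'_x(s)$ are jointly measurable.

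Let $\A=\{0,1\}$, and prescribe the outage curves
\[
\begin{array}{c|cccc}
 & 0\leq s<\frac12 & \frac12\leq s<9 & 9\leq s<10 & s\geq10\\ \hline
G_{x,0}(s) & 0.1 & 0.1 & 0.02(1+x-s) & 0\\
G_{x,1}(s) & 1 & 0.04 & 0.02(1+x-s)-h_x'(s) & 0
\end{array}
\]
On $[9,10)$, both curves are strictly decreasing with values in $[0.007,0.033]$. Thus both are nonincreasing on $[0,\infty)$ and have integral below one. Take $\Y=[0,1]^2$ and $u(a,y)=y^{(a)}$, and let the coordinates $Y^{(0)},Y^{(1)}$ be conditionally independent with the laws in Lemma~\ref{lem:curve}(iii). For action $1$, the variable $S$ in that construction is at least $1/2$ and equals $1/2$ with probability $0.96$. Therefore
\begin{equation}
\label{eq:low}
u(1,Y)\leq0.52\quad\text{almost surely}.
\end{equation}
The conditions of \cite{fs} are that $P_X$ be non-atomic on a standard Borel space, that $\A$ be compact, and that the weighted sum of conditional quantiles be measurable and upper semicontinuous. They hold here, since $\A$ is finite and these quantiles are nonincreasing and left-continuous in the reliability.

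\emph{The empirical dual.} If $\lambda_1\leq\lambda_2$, the separate maximizers $v_{x,a}(\lambda_k)$ are ordered, so the ordering constraint in \eqref{eq:dual} can be dropped. If $\lambda_1>\lambda_2$, let $\bar\lambda$ be their mean. Choosing $\nu_1=\nu_2=v_{x,a}(\bar\lambda)$ and using $\alpha_1>\alpha_2$ gives $d_n(\boldsymbol\lambda)>d_n(\bar\lambda,\bar\lambda)$. So every minimizer has $\hat\lambda_1\leq\hat\lambda_2$. In that region, Lemma~\ref{lem:curve}(i) gives $d_n(\boldsymbol\lambda)=\max_{\mathbf p\in[0,1]^n}\mathcal L(\mathbf p,\boldsymbol\lambda)$, where
\[
\mathcal L(\mathbf p,\boldsymbol\lambda)=1-\frac12\sum_{k=1}^2\int_0^{\lambda_k}(G_{\mathbf p}-\alpha_k),\qquad
G_{\mathbf p}=\frac1n\sum_i\bigl(p_iG_{X_i,1}+(1-p_i)G_{X_i,0}\bigr).
\]
Sorting the two prices in increasing order cannot increase $\mathcal L$. Hence $\hat{\boldsymbol\lambda}$ minimizes $\max_{\mathbf p}\mathcal L$ over the whole quadrant. Since $\mathcal L$ is affine in $\mathbf p$ and convex in $\boldsymbol\lambda$, the minimax theorem provides a saddle point $(\mathbf p,\hat{\boldsymbol\lambda})$. Thus each $\hat\lambda_k$ maximizes $\int_0^\lambda(G_{\mathbf p}-\alpha_k)$, and each $p_i$ puts mass only on actions that are optimal at $X_i$.

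Let $\bar X$ be the sample mean. By Hoeffding's inequality and non-atomicity, the event $0<|\bar X-\mu|\leq n^{-1/3}$ has probability at least $1-2\exp(-50n^{1/3})$. On this event, for $x\in\X$,
\begin{equation}
\label{eq:member}
\bar X\in E_x\quad\Longleftrightarrow\quad x\in\{X_1,\ldots,X_n\}.
\end{equation}
The implication from right to left follows by taking $m=n$. If $x$ is not a sample point, an identity $\bar X=(x+x_2+\cdots+x_m)/m$ would be a rational relation among elements of $\X$ with a nonzero coefficient on $x$. This proves the other implication.

By \eqref{eq:member}, $h'_{X_i}(\bar X)=0$ for every $i$, so $G_{\mathbf p}(\bar X)=0.02=\alpha_2$. Strict monotonicity on $[9,10)$ forces $\hat\lambda_2=\bar X$. Since $G_{\mathbf p}\leq0.1<\alpha_1$ on $[\frac12,\infty)$, we also have $\hat\lambda_1\leq\frac12$. The advantage of action $1$ over action $0$ at input $x$ is therefore
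\begin{equation}
\label{eq:adv}
\frac12\sum_{k=1}^2\int_0^{\hat\lambda_k}(G_{x,0}-G_{x,1})=\frac12\bigl(0.06-0.9\hat\lambda_1+h_x(\bar X)\bigr).
\end{equation}
At sample points, the last term vanishes. If $\hat\lambda_1>1/15$, then $\mathbf p=\mathbf 0$, which forces $\hat\lambda_1=0$. If $\hat\lambda_1<1/15$, then $\mathbf p=\mathbf 1$, which forces $\hat\lambda_1=1/2$. Both cases are contradictory, so $\hat{\boldsymbol\lambda}=(1/15,\bar X)$.

\emph{Outage.} Almost surely, $X_N$ is not a sample point. Then \eqref{eq:adv} is strictly positive by \eqref{eq:member}, so $\hat a=1$. By \eqref{eq:low}, the unique maximizer of $v-F_{X_N,1}(v)/15$ is $v=1$. Hence $\hat\nu_1=1$, and this certificate fails with probability one.

\emph{Loss.} For a policy that plays action $1$ with probability $q$, the table gives
\[
\int_0^9\Psi(\bar G)=\tfrac14(0.9q-0.1)_++0.36-0.03q .
\]
On $[9,10)$, the curves $\bar G$ of any two policies differ by at most $0.002$, so the remaining integrals differ by at most $0.001$. A deterministic policy with $q=1/9$ exists by non-atomicity. It has $\bar G(0)=\alpha_1$ and $\bar G(\mu)=\alpha_2$, so it attains equality in \eqref{eq:weak}. Its integral over $[0,9]$ is below $0.357$. The plug-in action has $q\geq0.99$, so its integral exceeds $0.528$. By \eqref{eq:weak}, the loss is at least $0.528-0.357-0.001>1/6$. \qed

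%=============================================
\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
%=============================================

Let $\Lambda$ denote the right side of \eqref{eq:main}.

\emph{Lower bound.} Fix $g\in(0,1]$. Take one action, $\Y=\{0,1\}$, and utility $y$. Let $X$ be uniform on $[0,1]$, and let $M(\{0\}\mid x)=g$ for all $x$. The certificates $\one\{x\leq\alpha_k/g\}$ are feasible and ordered, so $\OPT(\boldsymbol\alpha)\geq1-\Psi(g)/g$.

Consider a valid procedure, and let $H$ count the zeros among $Y_1,\ldots,Y_N$. The data remain exchangeable conditional on $H$, so
\[
\Prb[Y_N=0,\ \hat\nu_k>0\mid H]\leq\min(\alpha_k,H/N).
\]
Unconditionally, $Y_N$ is independent of $\hat\nu_k$. Hence
\[
g\,\E[\hat\nu_k]\leq\Prb[Y_N=0,\ \hat\nu_k>0]\leq g-\E[(H/N-\alpha_k)_+].
\]
Summing with the weights gives $\sum_kw_k\E[\hat\nu_k]\leq1-B_N\Psi(g)/g$. The loss is thus at least $(B_N\Psi(g)-\Psi(g))/g$, and $R_n\geq\Lambda$.

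\emph{Validity.} The action step commutes in distribution with permutations of the inputs. So, with $S_N=S_{X_N,a_N}(Y_N)$, the $N$ pairs $(S_i,\eta_i)$ are exchangeable and almost surely distinct. Let $O_j$ be the event that $(S_N,\eta_N)$ is among the $j$ largest, so that $\Prb[O_j]=j/N$.

By Lemma~\ref{lem:curve}(ii), a utility below $v(T-)$ implies $S_N\geq T$, and a utility below $v(T)$ implies $S_N>T$. These implications also hold for $T=0$ and $T=\infty$ under our conventions. In both cases of \eqref{eq:cert}, failure of $\nu^{(j)}$ therefore implies $O_j$. The same is trivially true for $j=0$ and $j=N$. Since $J_k$ is independent of the pairs and $\E[J_k]=N\alpha_k$, condition \eqref{eq:valid} follows. The certificates are ordered because $\nu^{(j)}$ is nondecreasing in $j$ and $J_1\geq\cdots\geq J_K$.

\emph{Expected certificates.} Now let the data be i.i.d.\ with law $P_X\times M$. Given the inputs and the assignment, the scores are independent, finite, and have survival functions $G_{X_i,a_i}$. Lemma~\ref{lem:curve}(ii) and its left limit give, conditional on everything except $Y_N$,
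\[
1-v(T)=\E[S_N\one\{S_N\leq T\}],\qquad 1-v(T-)=\E[S_N\one\{S_N<T\}].
\]
In each case of \eqref{eq:cert}, the corresponding event is the complement of $O_j$. Put $H(s)=\#\{i\leq N:S_i>s\}$. The sum of the $N-j$ smallest scores is $\int(H(s)-j)_+\,ds$. By exchangeability, for $1\leq j\leq N$,
\[
\E[1-\nu^{(j)}]=\E[S_N\one_{O_j^c}]=\frac1N\,\E\int(H(s)-j)_+\,ds .
\]
For $j=0$, the left side is $1$ and exceeds the right side by $1-\E[S_N]$. The function $j\mapsto(H(s)-j)_+$ is affine between consecutive integers, so averaging over $\xi$ replaces $J_k$ by $N\alpha_k$. Also, $\Prb[J_k=0]=(1-N\alpha_k)_+$. Consequently,
\begin{equation}
\label{eq:identity}
1-\sum_kw_k\E[\hat\nu_k]=\E\int\Psi(H(s)/N)\,ds+\kappa\,(1-\E[S_N])=\E[C(\mathbf a)].
\end{equation}

\emph{Comparison with the optimum.} Since $\Psi$ vanishes near zero, the ratio in \eqref{eq:main} tends to $N\Psi(1/N)=\kappa$ as $g\downarrow0$. Hence $\kappa\leq\Lambda$. Also, $B_N\Psi(g)\leq\Psi(g)+\Lambda g$ on $[0,1]$. Every $[0,1]$-valued curve $G$ with $\int G\leq1$ therefore satisfies
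\begin{equation}
\label{eq:budget}
\int B_N\Psi(G)+\kappa\Bigl(1-\int G\Bigr)\leq\int\Psi(G)+\Lambda .
\end{equation}
Take any feasible solution of \eqref{eq:opt}, with policy $a(\cdot)$, and let $\bar G=\E[G_{X,a(X)}]$. The assignment $(a(X_1),\ldots,a(X_N))$ is a candidate in the action step. For this assignment, after averaging over the inputs, $\tilde H(s)$ is binomial with parameters $N$ and $\bar G(s)$. Its expected cost is thus the left side of \eqref{eq:budget} at $G=\bar G$. Since $\mathbf a$ minimizes the cost, \eqref{eq:identity} gives
\[
\sum_kw_k\E[\hat\nu_k]\geq1-\int\Psi(\bar G)-\Lambda .
\]
By \eqref{eq:weak}, the right side is at least the value of the feasible solution minus $\Lambda$. Taking the supremum over feasible solutions proves $L(P_X)\leq\Lambda$. \qed

\emph{The convex variant.} The proofs of validity and of \eqref{eq:identity} use only that the action step is symmetric and ignores the labels, so they apply to \eqref{eq:convex}. Given the inputs and the $\pi_i$, the count $H(s)$ is a sum of $N$ independent Bernoulli variables with total mean $N\hat G(s)$. Among such sums, the binomial maximizes the expectation of every convex function \cite{hoeffding}. Hence \eqref{eq:budget} bounds \eqref{eq:identity} by $\E\int\Psi(\hat G)+\Lambda$. For any policy $a(\cdot)$, optimality in \eqref{eq:convex} and Jensen's inequality conditional on the inputs give
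\[
\E\int\Psi(\hat G)\leq\E\int\Psi\Bigl(\frac1N\sum_iG_{X_i,a(X_i)}\Bigr)\leq\int B_N\Psi(\bar G)\leq\int\Psi(\bar G)+\Lambda .
\]
The loss is therefore at most $2\Lambda$. \qed

%=============================================
\section{Proof of Proposition \ref{prop:rate}}
%=============================================

Fix $g\in(0,1]$. Let $H$ be binomial with parameters $N$ and $g$, and put $D=H-Ng$ and $z=\sqrt{Ng}$. The variance $V$ of $D$ is at most $z^2$, and $\E[D^4]\leq V+3V^2$. We have $B_N\Psi(g)-\Psi(g)=\sum_kw_k\Delta_k(g)$, where
\begin{equation}
\label{eq:delta}
\Delta_k(g)=\begin{cases}\E[(H/N-\alpha_k)_+],&g\leq\alpha_k,\\ \E[(\alpha_k-H/N)_+],&g\geq\alpha_k.\end{cases}
\end{equation}

\emph{Upper bound in (a).} With $d=|z_k^2-z^2|$, we have $N\Delta_k(g)\leq\E[(|D|-d)_+]\leq\E[D^4]/d^3$. Since $z_k\geq1$,
\begin{equation}
\label{eq:far}
\frac{\Delta_k(g)}g\leq\frac{1+3z^2}{|z_k-z|^3(z_k+z)^3}\leq\frac{3}{z_k|z_k-z|^3}.
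\end{equation}
Also, $\Delta_k(g)\leq g$ and $N\Delta_k(g)\leq\E|D|\leq z$. For $|z_k-z|\leq1$, these give $\Delta_k(g)/g\leq\min(1,1/z)\leq2/z_k$. The sum of $w_k/z_k$ over the $z_k$ in any unit interval is at most $\Gamma_n$. Summing over unit intervals on both sides of $z$ yields
\[
R_n\leq6\Bigl(1+\sum_{i\geq1}i^{-3}\Bigr)\Gamma_n\leq14\,\Gamma_n .
\]

\emph{Lower bound in (a).} Split a window $[z_k,z_k+1]$ attaining $\Gamma_n$ into $30$ equal parts. Let $I$ index the levels in a part of largest weight $w(I)$, and let $g$ be the smallest of these levels. Then $1\leq z\leq2z_k$, and
\begin{equation}
\label{eq:cluster}
\frac{w(I)}z\geq\frac{\Gamma_n}{60},\qquad 0\leq N(\alpha_j-g)\leq\frac{2z+1/30}{30}\leq0.07z\quad(j\in I).
\end{equation}
Since $g\leq1/2$, we have $V\geq z^2/2\geq1/2$, and hence $\E[D^4]\leq5V^2$. H\"older's inequality gives $\E|D|\geq V^{3/2}/\E[D^4]^{1/2}\geq z/\sqrt{10}$, so $\E[D_+]\geq0.15z$. Thus $N\Delta_j(g)\geq0.08z$ for $j\in I$, and $R_n\geq0.08\,w(I)/z\geq\Gamma_n/750$.

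\emph{Part (b).} The upper bound is immediate. For the lower bound, keep $I$, $g$, and $z$ from \eqref{eq:cluster}, and put $\sigma=z/N=g/z$. Take one action, $\Y=\{0,1\}$, utility $y$, and $X=(Y,W)$, where $W$ is uniform on $[0,1]$ and independent of $Y$. The model that reads $Y$ from $X$ is correct for every value of $p=\Prb[Y=0]$. The certificates $\one\{Y=1\text{ or }W\leq\alpha_k/p\}$ show that $\OPT(\boldsymbol\alpha)\geq1-\Psi(p)$.

For a procedure that is valid on i.i.d.\ data, let $f_k(p)=\Prb_p[Y_N=0,\ \hat\nu_k=0]$. Validity gives $p-f_k(p)\leq\alpha_k$, and clearly $\E_p[\hat\nu_k]\leq1-f_k(p)$. So the loss at $p$ is at least $\sum_kw_k\ell_k(p)$, where
\[
\ell_k(p)=f_k(p)-(p-\alpha_k)_+\geq0 .
\]
For $i=0,1,2$, let the log-odds of $p_i$ exceed those of $g$ by $i/z$. Since $z\geq1$ and $g\leq1/2$, we have $g/9\leq p(1-p)\leq7.5g$ on $[p_0,p_2]$. The derivative of $p$ with respect to its log-odds is $p(1-p)$, so $p_1-g\geq\sigma/9$ and $p_2-g\leq15\sigma$.

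At log-odds $t$, a label sequence with $h$ zeros has probability $\exp(th-Nb(t))$, where $b(t)=\log(1+e^t)$ and $b''=p(1-p)$. The second difference of $b$ at our three points is at most $7.5g/z^2=7.5/N$. The three probability mass functions thus satisfy $P_1^2\leq e^{7.5}P_0P_2$ pointwise. Each $f_j(p)$ is the expectation of a nonnegative function of the labels that does not depend on $p$. By Cauchy--Schwarz,
\[
f_j(p_1)^2\leq e^{7.5}f_j(p_0)f_j(p_2).
\]
For $j\in I$, \eqref{eq:cluster} gives $f_j(p_1)\geq p_1-\alpha_j\geq0.04\sigma$. If $f_j(p_2)\geq16\sigma$, then $\ell_j(p_2)\geq\sigma$. Otherwise $\ell_j(p_0)=f_j(p_0)\geq c_0\sigma$, with $c_0=10^{-4}e^{-7.5}$. The losses at $p_0$ and $p_2$ therefore sum to at least $c_0\sigma w(I)\geq c_0\alpha_K\Gamma_n/60$. Part (a) completes the proof.

\emph{Part (c).} Let $\varepsilon>0$ be smaller than $\alpha_K$ and than half of every gap between levels. The bound \eqref{eq:far} needs only $z_k\geq1$, which holds for large $N$. It shows that the levels farther than $\varepsilon$ from $g$ contribute $O(N^{-2})$ to the ratio in \eqref{eq:main}, uniformly in $g$. At most one level $k$ remains. By \eqref{eq:delta} and stochastic monotonicity of the binomial law, $\Delta_k$ is largest at $g=\alpha_k$. Hence
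\[
\max_k\frac{w_k\Delta_k(\alpha_k)}{\alpha_k}\leq R_n\leq\max_k\frac{w_k\Delta_k(\alpha_k)}{\alpha_k-\varepsilon}+O(N^{-2}).
\]
The central limit theorem and bounded second moments give $\sqrt N\Delta_k(\alpha_k)\to\sqrt{\alpha_k(1-\alpha_k)/(2\pi)}$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the claim. \qed

\end{document}
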